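# The critical exponent for blow-up at a moving consensus point in superlinear consensus-based optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field equation of consensus-based optimization in $\mathbb R^d$ with isotropic noise and a superlinear drift of exponent $\alpha$. The cost function is smooth with two-sided power growth, and the consensus point depends nonlocally on the solution. We prove that $\alpha_c=2/(3d-1)$ separates two regimes. For $\alpha<\alpha_c$, a regular solution can blow up only at a time when the velocity of the consensus point tends to zero. No smallness or symmetry is assumed. For $\alpha>\alpha_c$, open sets of initial data blow up while this velocity stays away from zero. For the marginal-based version of the model, the corresponding threshold is $\alpha=1$ in every dimension. The borderline exponents are not treated.

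**Keywords:** Consensus-based optimization, superlinear drift, Kaniadakis–Quarati model, critical exponent, finite-time blow-up, De Giorgi method

## 1 Introduction

Consensus-based optimization (CBO) minimizes a cost function $\mathcal F$ by means of a swarm of agents. The agents drift towards a weighted average of their positions and are perturbed by a noise that vanishes at that average [16]. For large swarms the dynamics is described by a nonlocal Fokker–Planck equation, on which much of the convergence theory rests [6, 9].

Franceschi, Pareschi and Zanella [10] proposed to strengthen the drift where the swarm is dense, in analogy with the Kaniadakis–Quarati model for bosons [13]. With a constant interaction coefficient and isotropic noise, their mean-field equation is

$$\partial_tf=\lambda\nabla\cdot\big[(x-m(t))f(1+\beta f^\alpha)\big]+\frac{\sigma^2}{2}\Delta\big(|x-m(t)|^2f\big),\qquad x\in\mathbb R^d. \tag{1}$$

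The consensus point, denoted by $x_\gamma$ in [10], is $m(t)=m[f(t)]$, where

$$m[f]=\frac{\int xwf\,dx}{\int wf\,dx},\qquad w=e^{-\gamma\mathcal F}. \tag{2}$$

When the centre of the drift is fixed and the diffusion is constant, the critical exponent is $\alpha=2/d$. Above it there is a finite critical mass [2], and the formation of singularities has been studied in [19, 7, 12]. The critical case $d=2$, $\alpha=1$ is globally regular [5]. Consensus models with a fixed centre and nonconstant diffusion are considered in [4, 3].

For (1), loss of regularity is derived in [10] when $d=1$ and $\alpha>2$, after replacing $m(t)$ by the minimizer of $\mathcal F$. The authors expect a dimension-dependent threshold for the full equation and identify its nonlocal structure as the obstacle.

In this work we determine the threshold for a moving consensus point. Since the noise vanishes at $m(t)$, every $\alpha>0$ allows blow-up if $m$ is held fixed by symmetry (Remark 1). The question is therefore whether blow-up can occur while $m$ moves. The answer is governed by

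$$\alpha_c=\frac{2}{3d-1}. \tag{3}$$

For smooth costs with two-sided power growth, and for bounded, polynomially decaying $H^1$ data, we prove the following.

- If $\alpha<\alpha_c$, then $m'(t)\to0$ at every finite blow-up time (Theorem 1). An arbitrarily small smooth perturbation, applied arbitrarily late, postpones the singularity by a definite time (Corollary 1).
- If $\alpha>\alpha_c$, there are open sets of data that blow up while $m'$ stays close to a nonzero vector (Theorem 2).
- For the marginal-based model of [10], the threshold is $\alpha=1$ in every dimension (Theorem 3).

Here is a heuristic explanation of (3). A density of height $\tau^{-1/\alpha}$ evolves on the time scale $\tau$. In that time the consensus point travels a distance $\tau$, so the noise has amplitude $\tau$ and spreads mass over a distance $\tau^{3/2}$. Along the motion, the density-dependent drift spreads mass over the larger distance $\tau$. A singularity must therefore fill a needle of volume $\tau^{(3d-1)/2}$. Its mass $\tau^{(3d-1)/2-1/\alpha}$ diverges as $\tau\to0$ exactly when $\alpha<\alpha_c$.

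The closest earlier result is due to Sun [18], who treats the linear drift $\beta=0$. It is shown there that motion of $m$ restores hypoellipticity and smooths measure data, and that smoothing may fail when $m$ is stationary. In (1) this effect competes with a nonlinearity that causes blow-up and that also enters $m'$.

Our regularity proof uses a local smoothing estimate with the anisotropic scaling found by Escobedo, Vázquez and Zuazua [8] for convection–diffusion equations. We obtain it by De Giorgi iteration, as Silvestre did for conservation laws [17], together with an interaction functional of Glimm–Bony type, see [11]. The blow-up proof combines a moment argument in the spirit of [19] with an improvement-of-flatness iteration for the trajectory of $m$.

Section 2 collects the basic properties of the model. Sections 3 and 4 deal with the two regimes, and Section 5 with the marginal-based model. We close with some open questions.

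## 2 The superlinear CBO equation

The parameters $\lambda,\sigma,\beta,\gamma,\alpha>0$ are arbitrary. We write $\langle x\rangle=(1+|x|^2)^{1/2}$, fix $N>\max(d,1/\alpha)$, and make the following assumptions throughout.

**(H1)** $\mathcal F$ is smooth, its derivatives grow at most polynomially, and $C^{-1}|x|^\nu-C\le\mathcal F(x)\le C(1+|x|^\nu)$ for some $\nu,C>0$.

**(H2)** The initial datum belongs to $X_+=\{f\in X:f\ge0,\ f\ne0\}$, where $X$ is the space with norm $\|f\|_{H^1}+\|\langle x\rangle^Nf\|_{L^\infty}$.

By (H1), $w$ is a positive Schwartz function. No convexity is required; the Rastrigin function is an example.

A *regular solution* on $[0,T)$ is a nonnegative distributional solution $f\in C([0,T);L^1)$ that is bounded in $X$ on compact time intervals. Its mass $M$ is conserved, and $m\in C^1([0,T))$.

### 2.1 The moving frame

Multiplying $f$ by a constant, we may assume $\lambda\beta=1$. Set $D=\sigma^2/2$, $h(u)=\lambda u+u^{1+\alpha}$ and $c=m'$. Then $u(y,t)=f(m(t)+y,t)$ solves

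$$\partial_tu=\mathcal N[u]:=c\cdot\nabla u+\nabla\cdot(yh(u))+D\Delta(|y|^2u). \tag{4}$$

Differentiating the identity $\int(x-m)wf\,dx=0$ gives

$$c=\frac JZ,\qquad Z=\int w(m+y)u\,dy,\qquad J=J_{\rm lin}-\int yWu^{1+\alpha}\,dy, \tag{5}$$

where

$$W=w(m+y)+y\cdot\nabla w(m+y),\qquad J_{\rm lin}=\int\big[-\lambda yW+D|y|^2\Delta_y\big(yw(m+y)\big)\big]u\,dy.$$

We write $c[f]$, $J[f]$ and $Z[f]$ for these quantities evaluated at a density $f$.

We shall use two standard consequences of (4). The first is the chain rule. For $S=S(u)$ with $S(0)=0$, and $\Psi_S(u)=\int_0^uh'S'$,

$$\partial_tS=c\cdot\nabla S+\nabla\cdot(y\Psi_S)+D\Delta(|y|^2S)+d(hS'-\Psi_S)+2dD(uS'-S)-D|y|^2S''|\nabla u|^2. \tag{6}$$

The second is Kato's inequality. For smooth $v\ge0$,

$$\partial_t(u-v)_\pm\le c\cdot\nabla(u-v)_\pm+\nabla\cdot\big(y(h(u)-h(v))_\pm\big)+D\Delta\big(|y|^2(u-v)_\pm\big)+(\mathcal N[v]-\partial_tv)_\pm. \tag{7}$$

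Integrating (7) gives the comparison principle.

Away from $y=0$, equation (4) is locally a uniformly parabolic equation in divergence form, whose coefficients are bounded when $u$ and $c$ are. Its nonnegative solutions satisfy the interior Hölder estimate and the Harnack inequality. The Hölder estimate holds up to the initial time if the data are Hölder continuous [14, 1].

### 2.2 Local solutions and barriers

The first lemma uses a lower bound on the mass of a ball, as in [9, 18]. A concave truncation makes it insensitive to the superlinear drift.

**Lemma 1.** *For a regular solution on $[0,T)$ with $T<\infty$, both $|m|$ and $1/Z$ are bounded on $[0,T)$.*

*Proof.* Let $S(u)=1-e^{-u}$, so that $S''\le0$ and $0\le\Psi_S\le CS$. Let $\varphi=\zeta^2$ with $\zeta(x)=(1-|x|^2/\ell^2)_+$. In the variable $x$, formula (6) gives

$$\frac d{dt}\int\varphi S(f)\ge\int\big(D|y|^2\Delta\varphi-C|y||\nabla\varphi|-C\varphi\big)S(f).$$

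A direct computation gives $\Delta\varphi\ge|\nabla\zeta|^2-(d+1)^2\ell^{-2}\varphi$. Young's inequality gives $C|y||\nabla\varphi|\le D|y|^2|\nabla\zeta|^2+C'\varphi$.

Take $\ell=\vartheta R$ with $\vartheta<1$. As long as $|m|\le R$, the right-hand side is at least $-C_\vartheta\int\varphi S(f)$. Hence $\int_{B_{\vartheta R}}f\ge\kappa>0$, with $\kappa$ independent of large $R$. It follows that

$$Z\ge\kappa\inf_{B_{\vartheta R}}w,\qquad |m|\le\frac R2+\frac MZ\sup_{|x|\ge R/2}|x|w(x).$$

For small $\vartheta$, (H1) shows that the last term tends to zero as $R\to\infty$. So $|m|$ never reaches a sufficiently large $R$. ∎

**Lemma 2.** *Each $f_0\in X_+$ has a unique maximal regular solution, defined on $[0,T^*)$. If $T^*<\infty$, then $f$ is unbounded on $\mathbb R^d\times[0,T^*)$.*

*Proof.* For a prescribed continuous $c$, equation (4) is solved by adding a vanishing viscosity. The following estimates are uniform in this approximation.

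Comparison with spatially constant solutions bounds $u$ for a time depending only on $\|u_0\|_\infty$. While $u$ and $c$ are bounded, we may treat $h$ as Lipschitz, and then $Ce^{Ct}\langle y\rangle^{-N}$ is a supersolution. Testing with $-\Delta u$ gives

$$\tfrac12\tfrac d{dt}\|\nabla u\|_2^2\le-D\||y|\Delta u\|_2^2+C\||y|\Delta u\|_2\|\nabla u\|_2+C\|\nabla u\|_2^2\le C\|\nabla u\|_2^2.$$

For two velocities $c,\tilde c$, testing the difference of the equations with $u-\tilde u$ gives similarly

$$\tfrac d{dt}\|u-\tilde u\|_2\le C\|u-\tilde u\|_2+|c-\tilde c|\,\|\nabla\tilde u\|_2.$$

Put $m=m[f_0]+\int_0^tc$. By these estimates, $c\mapsto J/Z$ is a contraction on a ball of $C([0,T];\mathbb R^d)$ for small $T$. At its fixed point, $\frac d{dt}\int(x-m)wf=J-Zc=0$, so (2) holds.

The existence time depends only on bounds for $\|u_0\|_X$, $|m|$ and $1/Z$. If $f$ is bounded up to a finite time, Lemma 1 and (5) bound $c$, and the estimates above bound $\|u\|_X$. The solution can then be continued. ∎

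We say that $f$ *blows up* if $T^*<\infty$.

**Lemma 3.** *Let $\varrho(y,t)$ be positive and smooth for $y\neq0$, and tend to $0$ as $y\to0$, uniformly in $t$. Suppose that, for some $p\ge0$ and $L,C_1\ge1$,*

$$y\cdot\nabla\varrho\ge\frac{\varrho}{1+p},\qquad|\partial_t\varrho|+|c\cdot\nabla\varrho|+|y||\nabla\varrho|+|y|^2\Big(|\nabla^2\varrho|+\frac{|\nabla\varrho|^2}{\varrho}\Big)\le L+C_1\varrho. \tag{8}$$

*Let $k\alpha\ge1$ and $k(1+\alpha)>d(1+p)$. There is $C$, independent of $L$, such that $u_0\le B\varrho(\cdot,0)^{-k}$ with $B^\alpha\ge CL$ implies $u\le Be^{CLt}\varrho^{-k}$. If $k\alpha=1$, the factor $e^{CLt}$ can be replaced by $e^{Ct}$.*

*Proof.* Let $v=Be^{at}\varrho^{-k}$ and $\kappa=k(1+\alpha)/(1+p)-d>0$. By (8),

$$\mathcal N[v]-\partial_tv\le v\big(C+CL/\varrho-\kappa v^\alpha-a\big).$$

The term $\kappa v^\alpha$ absorbs $CL/\varrho$ where $\varrho\le1$, and everywhere if $k\alpha=1$. The constant $a$ absorbs the rest. Since $(u-v)_+$ vanishes near $y=0$, comparison applies. ∎

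If $\alpha(d-1)<1$, we may take $\varrho=|y|$, $p=0$ and $k=1/\alpha$. This bounds the superlinear part of the drift:

$$|y|u^\alpha(y,t)\le Ce^{Ct}\Big(1+\big\||y|u_0^\alpha\big\|_\infty+\sup_{[0,t]}|c|\Big). \tag{9}$$

*Remark 1.* Blow-up at rest occurs for every $\alpha>0$. If $\mathcal F$ and $f_0$ are even, then $m\equiv0$ by uniqueness. The integrable weight $\varphi=|y|^{-1/2}\langle y\rangle^{-d}$ gives

$$\frac d{dt}\int\varphi u\ge\frac12\int\varphi u^{1+\alpha}-C\int\varphi u.$$

By Jensen's inequality, $T^*<\infty$ whenever $\int\varphi f_0$ is large.

## 3 Regularity below the critical exponent

**Theorem 1.** *Assume (H1), (H2) and $\alpha<\alpha_c$. Let $f$ be a regular solution on $[0,T)$ with $T<\infty$. Then $m'(t)$ has a finite limit as $t\uparrow T$. If this limit is nonzero, $f$ is bounded on $\mathbb R^d\times[0,T)$. In particular,*

$$T^*<\infty\quad\Longrightarrow\quad\lim_{t\uparrow T^*}m'(t)=0.$$

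Estimate (9) applies here, since $\alpha_c\le1/d$. We shall improve it by an arbitrarily small factor near $y=0$.

### 3.1 A smoothing estimate for small diffusion

**Lemma 4.** *Let $0<\eta<1$. There is $\varepsilon=\varepsilon(\eta,d,\alpha,\lambda,D)>0$ with the following property. Let $|z_0|=1$, $0<\tau\le1$ and $|b(s)|\le1$. Suppose that $0\le U\le1$ solves*

$$\partial_sU=b\cdot\nabla U+\nabla\cdot\big(z(\tau\lambda U+U^{1+\alpha})\big)+\tau D\Delta(|z|^2U)$$

*in $\mathcal C_0=B_{1/2}(z_0)\times(-1,0]$. If $|\{U>\eta/2\}\cap\mathcal C_0|\le\varepsilon\tau^{(d-1)/2}$, then $U(z_0,0)\le\eta$.*

The diffusive scaling would require the power $\tau^{d/2}$. The nonlinear transport gains a factor $\tau^{1/2}$.

*Proof.* Rotate so that $z_0=(1,0,\dots,0)$; then $z_1\ge1/2$ in $\mathcal C_0$. Set

$$R_j=\tfrac14(1+2^{-j}),\qquad\mathcal C_j=B_{R_j}(z_0)\times(-2R_j,0],\qquad k_j=\eta(1-2^{-j-1}),$$

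and $Y_j=|\{U>k_j\}\cap\mathcal C_j|$. Let $\mathcal C_j'$ be the cylinder with radius $(R_j+R_{j+1})/2$. Constants below are independent of $\tau$ and $j$. Formula (6) holds for $U$ with $(c,\lambda,D)$ replaced by $(b,\tau\lambda,\tau D)$.

*Energy.* Taking $S=(U-k_j)_+^2$ and a cutoff between $\mathcal C_j'$ and $\mathcal C_j$, we get

$$\tau\iint_{\mathcal C_j'\cap\{U>k_j\}}|\nabla U|^2\le C^{j+1}Y_j. \tag{10}$$

*Two layers.* Let $S_0,S_1$ be smooth nondecreasing steps from $0$ to $1$. The derivative $S_0'$ is supported in the lower third of $[k_j,k_{j+1}]$, and $S_1'$ in the upper third. Let $\zeta$ be a cutoff that equals $1$ on $\mathcal C_{j+1}$ and vanishes near the parabolic boundary of $\mathcal C_j'$. The functions $\pi_i=\zeta S_i(U)$ satisfy $0\le\pi_1\le\pi_0$ and

$$\partial_s\pi_i=\nabla\cdot\big((b+a_iz)\pi_i\big)+\tau D\Delta(|z|^2\pi_i)+E_i.$$

Here $a_i=\Psi_{S_i}(U)/S_i(U)$ is an average of $\tau\lambda+(1+\alpha)v^\alpha$ over $v\in\operatorname{supp}S_i'$. Thus the $a_i$ are bounded, and

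$$a_1(z)-a_0(z')\ge2^{-j}/C\qquad\text{whenever }\pi_1(z)\pi_0(z')>0.$$

The errors satisfy $|E_i|\le C^{j+1}(1+\tau|\nabla U|^2)\mathbf 1_{\mathcal C_j'\cap\{U>k_j\}}$. Since $\pi_i$ vanishes initially, (10) yields

$$\sup_s\|\pi_i(s)\|_1\le\iint|E_i|\le C^{j+1}Y_j.$$

*Interaction.* Fix a smooth nondecreasing $\phi$ with $0\le\phi\le1$, $\phi'>0$ on $[-1,1]$ and $\phi'=0$ outside $[-2,2]$. Define

$$\mathcal I(s)=\iint\phi\Big(\frac{z_1'-z_1}{\sqrt\tau}\Big)\pi_1(z,s)\pi_0(z',s)\,dz\,dz'.$$

In $\mathcal I'$ the terms containing $b$ cancel, and the remaining transport term is

$$\tau^{-1/2}\iint\phi'\,\big[a_1(z)z_1-a_0(z')z_1'\big]\pi_1(z)\pi_0(z').$$

The bracket equals $(a_1(z)-a_0(z'))z_1+a_0(z')(z_1-z_1')$. It is at least $2^{-j}/C-C\sqrt\tau$ on the support of the integrand. The diffusion terms are bounded by $C\|\pi_0\|_1\|\pi_1\|_1$, and the error terms by $\|E_1\|_1\|\pi_0\|_1+\|E_0\|_1\|\pi_1\|_1$. Integrating in $s$, and using $\mathcal I\le\|\pi_0\|_1\|\pi_1\|_1$ and $\pi_1\le\pi_0$, we obtain

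$$\int ds\iint_{|z_1-z_1'|\le\sqrt\tau}\pi_1(z)\pi_1(z')\le C^{j+1}\sqrt\tau\,Y_j^2. \tag{11}$$

*Iteration.* Comparing $\pi_1$ with its mollification at scale $\ell/2$ gives

$$\|\pi_1\|_2^2\le C\ell^2\|\nabla\pi_1\|_2^2+C\ell^{-d}\iint_{|z-z'|\le\ell}\pi_1(z)\pi_1(z').$$

Take $\ell=\vartheta\sqrt\tau$ with $\vartheta\le1$, integrate in $s$, and put $X_j=\tau^{-(d-1)/2}Y_j$. Since $Y_{j+1}\le\iint\pi_1^2$, estimates (10) and (11) give

$$X_{j+1}\le C^{j+1}\big(\vartheta^2X_j+\vartheta^{-d}X_j^2\big).$$

For $0<X_j\le1$ choose $\vartheta=X_j^{1/(d+2)}$. Then $X_{j+1}\le C^{j+1}X_j^{1+2/(d+2)}$, so $X_j\to0$ if $X_0$ is small. The conclusion follows by continuity of $U$. ∎

**Proposition 1.** *Let $\alpha<\alpha_c$, $0<\eta<1$ and $t\ge t_0>0$. Suppose that $|c|\le A$ and $|y|u^\alpha\le A$ on $[0,t]$, with $A\ge1$. Then*

$$|y|u^\alpha(y,t)\le\eta A+C_\eta|y|, \tag{12}$$

*where $C_\eta$ depends on $\eta$, $t_0$, $M$ and the parameters, but not on $A$ or $t$.*

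*Proof.* Fix $y_0\ne0$ and set $R=|y_0|$, $\tau=R/(2A)$. If $\tau\le\min(1,t_0)$, the function $U(z,s)=\tau^{1/\alpha}u(Rz,t+\tau s)$ solves the equation of Lemma 4 with $z_0=y_0/R$ and $b=\tau c/R$. Moreover $U\le1$ in $\mathcal C_0$, and

$$\iint_{\mathcal C_0}U\le M\tau^{1/\alpha}R^{-d}\le M\tau^{1/\alpha-d}.$$

The assumption $\alpha<\alpha_c$ says precisely that $1/\alpha-d>(d-1)/2$. By Chebyshev's inequality, Lemma 4 therefore applies at the level $(\eta/2)^{1/\alpha}$ whenever $\tau\le\tau_\eta$, with $\tau_\eta$ independent of $A$. It gives $Ru^\alpha(y_0,t)\le\eta A$.

If instead $\tau>\tau_\eta$, then $u^\alpha(y_0,t)\le A/R\le1/\tau_\eta$. ∎

### 3.2 Proof of Theorem 1

*The velocity is bounded.* Let $V(t)=\sup_{[0,t]}|c|$. By (9), Proposition 1 applies for $t\ge T/2$ with $A=C(1+V(t))$. Lemma 1, formula (5) and the decay of $W$ then give

$$|c(t)|\le C\eta(1+V(t))+C_\eta',$$

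with $C$ independent of $\eta$. Choosing $\eta$ small shows that $V$ is bounded on $[0,T)$. From now on $A$ is a fixed constant.

*The velocity converges.* The path $m$ is Lipschitz. So is $Z$, because

$$Z'=\int\big(-h(u)\,y\cdot\nabla w+D|y|^2u\,\Delta w\big)$$

is bounded. By (9) and the Hölder estimate, $u(t)$ converges locally uniformly on $\mathbb R^d\setminus\{0\}$ to a function $u_T$.

By (12), the ball $B_r$ contributes at most $C(\eta A+C_\eta r+r)$ to $J$. The contribution of large $|y|$ is uniformly small, by the decay of $w$. Hence $J$, and therefore $c$, has a limit at $T$.

*A nonzero limit prevents blow-up.* In that case there are a unit vector $e$, a number $\kappa>0$ and a time $t_1\in(T/2,T)$ such that $e\cdot c\ge\kappa$ on $[t_1,T)$. On $B_r$, the function $v=\Lambda(2-e\cdot y/r)$ satisfies $\Lambda\le v\le3\Lambda$ and

$$\mathcal N[v]\le\Lambda\big(-\kappa/r+C+C\Lambda^\alpha\big).$$

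Choose $\Lambda^\alpha=\kappa/(2Cr)$. For small $r$, the function $v$ is then a stationary supersolution and $u(t_1)\le\Lambda$.

On $r/2\le|y|\le r$, estimate (12) gives $u^\alpha\le2\eta A/r+C_\eta$. This is at most $\Lambda^\alpha$ if first $\eta$ and then $r$ are chosen small. Comparison yields $u\le3\Lambda$ in $B_r\times[t_1,T)$, and (9) bounds $u$ outside $B_r$. The last assertion of the theorem follows from Lemma 2. ∎

### 3.3 Lifespan and instability of singularities

**Corollary 1.** *Assume (H1) and $\alpha<\alpha_c$.*

*(a) Let $g\in C_c^\infty\cap X_+$ with $c[g]\ne0$, and let $A>0$. There is $\varepsilon>0$ such that $T^*\ge\varepsilon$ for every $f_0\in X_+$ satisfying*

$$\|f_0-g\|_1\le\varepsilon,\qquad|x-m[f_0]|\,f_0^\alpha\le A. \tag{13}$$

*(b) Let a regular solution $f$ blow up at $T$, and let $\varepsilon>0$ and $l\in\mathbb N$. There is $s>0$ such that, for every $t_1<T$ close enough to $T$, some $\psi\in C_c^\infty$ with $\|\psi\|_{C^l}<\varepsilon$ has the following property: $f(t_1)+\psi\in X_+$, and the solution starting from it at time $t_1$ is regular up to time $T+s$.*

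*Proof.* (a) Translate so that $m[g]=0$. While $t\le\varepsilon$ and $|c|\le|c[g]|+1$, inequality (7) gives $\|u-g\|_1+|m|\le C\varepsilon$. By (9), $|y||u^{1+\alpha}-g^{1+\alpha}|\le C|u-g|$. Hence $|c-c[g]|\le C\varepsilon$. The same bound holds at $t=0$ by (13), so for small $\varepsilon$ it persists up to $\min(T^*,\varepsilon)$. Theorem 1 excludes $T^*<\varepsilon$.

(b) By the Harnack inequality, $u_T>0$ on at least one connected component of $\mathbb R^d\setminus\{0\}$. Also $W>0$ near $y=0$. We can therefore find a unit vector $e$ and a closed ball on which $u_T$, $W(\cdot,T)$ and $e\cdot y$ are all positive. Take a nonzero smooth $\varphi$ supported in this ball with $\int y\varphi=0$, and set $\psi=a\varphi(y)/w(m(t_1)+y)$.

Adding $\psi$ does not move the consensus point. As $t_1\uparrow T$, the perturbed value of $J$ converges to some $J_a$, and $a\mapsto e\cdot J_a$ is strictly concave near $0$. Fix a small $a$ with $J_a\ne0$. The new velocity $\tilde c(t_1)$ is then bounded and bounded away from zero, uniformly for $t_1$ near $T$.

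While $|\tilde c-\tilde c(t_1)|\le1$, estimate (9) holds for the new solution with uniform constants. Near $y=0$ the new solution continues the old one. The proof of Proposition 1 is local and uses only the boundedness of $c$, so (12) remains valid there. Away from $y=0$, the Hölder estimates hold up to $t_1$, uniformly in $t_1$.

As in Section 3.2, $\tilde c$ therefore has a modulus of continuity independent of $t_1$. It stays away from zero for a time $2s$ independent of $t_1$, and Theorem 1 applies. ∎

## 4 Finite time blow-up above the critical exponent

The next theorem shows that both Theorem 1 and Corollary 1(a) fail for every $\alpha>\alpha_c$.

**Theorem 2.** *Assume (H1) and $\alpha>\alpha_c$. Let $g\in C_c^\infty\cap X_+$ with $c_0:=c[g]\ne0$. There is $A>0$ such that, for every $\varepsilon>0$, a nonempty relatively open subset of $X_+$ consists of data satisfying (13) and*

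$$T^*<\varepsilon,\qquad\sup_{0\le t<T^*}|m'(t)-c_0|<\varepsilon.$$

Such functions $g$ are $L^1$-dense in $X_+$. Indeed, adding a tall thin bump of small mass near a point $y\neq0$ with $W>0$ makes $|J|$ arbitrarily large.

### 4.1 Concentrated data and motion of the consensus point

Translate so that $m[g]=0$, and let $e_0=c_0/|c_0|$. We distinguish two cases.

**Case I: $\alpha>1/d$.** Set $p=0$ and choose $k$ with

$$\max\Big(\frac1\alpha,\frac d{1+\alpha}\Big)<k<\frac{d+1}{1+\alpha}.$$

Then $k<d$.

**Case II: $\alpha_c<\alpha\le1/d$.** Here $d\ge2$. Set $k=1/\alpha$ and choose $p$ with

$$\frac{k-d}{d-1}<p<\min\Big(\frac12,\frac{k+1-d}{d}\Big).$$

This is possible because $d\le k<(3d-1)/2$.

In both cases $(k,p)$ satisfies the conditions of Lemma 3. We put

$$Q=d+(d-1)p,\qquad\delta=Q-\frac1\alpha>0.$$

In Case II we also have $p+\delta<1$.

For a unit vector $e$, let $y_\perp$ denote the component of $y$ orthogonal to $e$. Fix a smooth even bump $\varphi\ge0$ supported in the unit ball. With $e=e_0$, $K\ge1$ and $\tau$ small, define

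$$P(y)=\frac{K\tau^{-1/\alpha}}{w(y)}\,\varphi\Big(\frac{y\cdot e_0}{\tau},\frac{y_\perp}{\tau^{1+p}}\Big),\qquad\mu=\int P\asymp K\tau^\delta.$$

Then $m[g+P]=0$. All data $f_0$ in a small neighbourhood of $g+P$ in $X_+$ satisfy

$$|m[f_0]|\le\tau^{d+2},\qquad|u_0-g-P|\le\tau^{d+2}\langle y\rangle^{-N}. \tag{14}$$

For small $\tau$ they also satisfy (13), with $A$ depending on $K$ but not on $\tau$. We shall prove that $T^*\le\tau$ for these data.

Let $r=\theta\tau$ with $0<\theta\le1/2$. Constants $C_0$ are independent of $K$, $\theta$ and $\tau$. Constants $C$ may depend on $K$, and in Case II on $\theta$, but never on $\tau$. In Case II we choose $K$, then $\theta$, then $\tau$. In Case I we choose $K$, then $\tau$, and finally let $\theta\to0$.

**An anisotropic distance.** In Case II, for a unit vector $e$ and $0<s\le1$, define

$$\omega=(s^{2+2p}+|y_\perp|^2)^{\frac1{2+2p}},\qquad q=|y_\perp|\omega^{-p},\qquad\varrho_{e,s}=(|y|^4+q^4)^{1/4},$$

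and the norm $|y|_{e,s}=|y|+s^{-p}|y_\perp|$. We have $\max(q,s)\le\omega\le C_0(q+s)$. Hence $\varrho=\varrho_{e,s}$ satisfies

$$\begin{gathered}|y|\le\varrho\le|y|+|y_\perp|^{\frac1{1+p}},\qquad\varrho\le|y|_{e,s}\le C_0\varrho(1+\varrho/s)^p,\\ |\{\varrho\le R\}|\le C_0R^Q\quad\text{for }R\ge s.\end{gathered} \tag{15}$$

The vector $\nabla q^4$ is orthogonal to $e$, and differentiation gives

$$\frac{4q^4}{1+p}\le y\cdot\nabla q^4\le4q^4,\quad|\nabla q^4|\le C_0q^3\omega^{-p},\quad|\nabla^2q^4|\le C_0q^2\omega^{-2p},\quad|\partial_sq^4|\le4q^3.$$

It follows that $\varrho/(1+p)\le y\cdot\nabla\varrho\le\varrho$, that $|\partial_s\varrho|\le1$, and that

$$|c\cdot\nabla\varrho|\le C_0|c|_{e,s},\qquad|\nabla\varrho|\le C_0(1+\varrho^{-p}),\qquad|\nabla^2\varrho|\le C_0\varrho^{-1}(1+\varrho^{-2p}). \tag{16}$$

Since $p\le1/2$, condition (8) holds with $L=C_0$ whenever

$$s=s(t),\qquad|s'|\le1,\qquad|c|\le2|c_0|,\qquad|c_\perp|\le s^p. \tag{17}$$

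If $|e-e_0|\le\tau^p$, then (15) gives $\varrho\le3\tau$ on the support of $P$. Also $\varrho\le C_0\langle y\rangle$. Thus $u_0\le C_0K\varrho^{-k}$ for every $s$. By Lemma 3,

$$u\le C_0K\varrho^{-k}\quad\text{on }[0,t_1], \tag{18}$$

provided that $t_1\le\tau$, $|e-e_0|\le\tau^p$ and (17) holds on $[0,t_1]$. In Case I, (8) and (18) hold with $\varrho=|y|$ as long as $|c|\le2|c_0|$.

Until Section 4.3, let $\varrho=|y|$ in Case I and $\varrho=\varrho_{e_0,r}$ in Case II.

**Lemma 5.** *As $\tau\to0$, we have $c\to c_0$ uniformly on $[0,\tau]\cap[0,T^*)$, and (18) holds there. In Case II, on the same interval,*

$$|c-c_0|_{e_0,r}+|Z-Z[g]|+\int\psi|u-g|\le C\tau^\delta,\qquad\psi:=r^{-p}\Big(\frac{r^4+\varrho^4}{1+\varrho^4}\Big)^{p/4}. \tag{19}$$

*Proof.* We argue by continuity, assuming $|c|\le2|c_0|$ and, in Case II, $|c_\perp|\le r^p$. Then (18) holds and $|m|\le C\tau$. At $t=0$ the estimates below follow from (14) alone, so the argument can start.

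In Case I, (7) gives $\|u-g\|_1\le C(\tau^\delta+\tau)$. By (18), $u$ is uniformly bounded away from the origin, and $|y|u^{1+\alpha}\le C|y|^{1-k(1+\alpha)}$, which is integrable near the origin. Formula (5) gives $c\to c_0$.

In Case II, $\psi$ is an increasing function of $\varrho$, with $1\le\psi\le r^{-p}$ and $|\psi'|+\varrho|\psi''|\le C\psi/(r+\varrho)$. Test (7) with $\psi$, taking $v=g$. The term containing $h$ is nonpositive, and (8) gives

$$\frac d{dt}\int\psi|u-g|\le\frac Cr\int\psi|u-g|+Cr^{-p}.$$

Hence $\int\psi|u-g|\le C(\tau^\delta+\tau^{1-p})\le C\tau^\delta$.

By (15), (18) and the decay of $W$,

$$|y|_{e_0,r}|W|\,|u^{1+\alpha}-g^{1+\alpha}|\le C\psi|u-g|.$$

The kernel of $J_{\rm lin}$ is $O(\min(|y|,1))$, so its norm $|\cdot|_{e_0,r}$ is at most $C\psi$. The displacement of $m$ changes $J$ by at most $C\tau r^{-p}\le C\tau^\delta$ in this norm. Therefore $|J-J[g]|_{e_0,r}+|Z-Z[g]|\le C\tau^\delta$, which proves (19).

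In both cases the assumed bounds are strictly improved for small $\tau$. ∎

This proves the assertion on $m'$ in Theorem 2, once we know that $T^*\le\tau$. From now on we suppose, for a contradiction, that $T^*>\tau$.

### 4.2 Accumulation of mass

Let $\bar v(t)$ be the spatially constant solution of (4) with $\bar v(0)=\|g\|_\infty+1$. For small $\tau$ it is at most $C_0$ on $[0,\tau]$, and (7) gives $\int(u-\bar v)_+\le\mu$. Since $\tau^Q=o(\mu)$,

$$\int_\Omega u\le2\mu\qquad\text{for }t\le\tau\text{ and every set }\Omega\text{ with }|\Omega|\le C_0\tau^Q. \tag{20}$$

Let $\Phi$ be nonincreasing, constant on $[0,r]$, and zero on $[4\tau,\infty)$. By (4), (8) and (20),

$$\frac d{dt}\int\Phi(\varrho)u\ge\frac23\int\varrho|\Phi'|u^{1+\alpha}-C_0\mu\sup\big(|\Phi'|+\varrho|\Phi''|\big). \tag{21}$$

Take $\Phi=(1-\ell(\varrho)/4\tau)_+^2$. Here $\ell\ge0$ is nondecreasing and constant on $[0,r]$, equals $\varrho$ for $\varrho\ge2r$, and satisfies $|\ell'|+\varrho|\ell''|\le C_0$. The last term in (21) is then at most $C_0\mu/\tau$.

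We have $\int\Phi u_0\ge\mu/5$, because $\varrho\le2\tau$ on the support of $P$. So there is $\varepsilon_0\in(0,1/2]$, independent of $K,\theta,\tau$, such that

$$\mu/8\le\int\Phi u\le2\mu\qquad\text{on }[0,\varepsilon_0\tau].$$

Integrating (21), we find a time $t_*$ in this interval at which $\int\varrho|\Phi'|u^{1+\alpha}\le C_0\mu/\tau$. For $\varrho\ge2r$ we have $|\Phi'|\ge\Phi/(2\tau)$. Hölder's inequality gives, at time $t_*$,

$$\int_{\varrho\ge2r}\Phi u\le(C_0\mu)^{\frac1{1+\alpha}}\Big(\int_{2r\le\varrho\le4\tau}\varrho^{-1/\alpha}\Big)^{\frac\alpha{1+\alpha}}\le C_0K^{-\frac\alpha{1+\alpha}}\mu.$$

In the last step we used $\delta>0$: by the volume bound in (15), the integral of $\varrho^{-1/\alpha}$ is at most $C_0\tau^\delta$, uniformly in $\theta$. We now fix $K$ so large that

$$\int_{\varrho\le2r}u(t_*)\ge\frac\mu{16}. \tag{22}$$

In Case I, (18) bounds the left-hand side by $C_0Kr^{d-k}$. Letting $\theta\to0$ contradicts (22). This proves Theorem 2 for $\alpha>1/d$.

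In Case II the barrier (18) is not integrable at the origin, and a further argument is needed. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Apply (21) to $\chi(\varrho/(L_0r))$, where $L_0\ge2$ is a large constant independent of $K,\theta,\tau$. For $\theta\le1/L_0$ we obtain from (22)

$$\int_{\varrho\le2L_0r}u(t)\ge\frac\mu{32}\qquad\text{for all }t\in I_0:=[t_*,t_*+r]\subset[0,\tau]. \tag{23}$$

### 4.3 Flatness of the consensus trajectory

**Proposition 2.** *In Case II, for fixed $K,\theta$ and small $\tau$, there is $t_\infty\in I_0$ such that*

$$\int_{\varrho\le2L_0r}u(t_\infty)\le C_0Kr^\delta.$$

The right-hand side is at most $C_0\theta^\delta\mu$. For small $\theta$ this contradicts (23), so the proposition completes the proof of Theorem 2.

The idea is to select a time at which the direction $n=c/|c|$ is Hölder continuous from the left with exponent $p$. The barrier then holds at all scales. This regularity has to be proved, since $c$ depends on $u^{1+\alpha}$.

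*Proof.* Let $r_j=64^{-j}r$ and $\varepsilon_\tau=\tau^{\delta/2}$. We construct closed intervals $I_j$ of length $r_j$, each contained in the right half of the previous one. For $j\ge1$ we set $t_j=\max I_j$ and $e_j=n(t_j)$. Write

$$\varrho_j=\varrho_{e_j,r_j},\qquad|\cdot|_j=|\cdot|_{e_j,r_j},\qquad\chi_j=\chi(\varrho_j/r_j),$$

and define the outer part of $J$ by

$$O_j=J_{\rm lin}-\int(1-\chi_j)\,yWu^{1+\alpha}.$$

We shall arrange that, on $I_j$,

$$u\le C_0K\varrho_j^{-1/\alpha},\qquad\int_{I_j}|O_j'|_j\,dt\le\varepsilon_\tau,\qquad|n-e_j|\le C_0\varepsilon_\tau r_j^p. \tag{24}$$

All constants are independent of $j$. For $j=0$, the first and third bounds hold on all of $[0,\tau]$ by Lemma 5.

*Step 1: variation of the outer part.* Let $H=u^{1+\alpha}$ and $\mathcal D=D\alpha(1+\alpha)|y|^2u^{\alpha-1}|\nabla u|^2\ge0$. Note that $u>0$ for $y\neq0$ and $t>0$, by the Harnack inequality. For a decaying weight $\Gamma$ that vanishes near $y=0$, formula (6) gives

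$$\Big|\frac d{dt}\int\Gamma H+\int\Gamma\mathcal D\Big|\le C\int E[\Gamma]H,$$

where

$$E[\Gamma]=|\partial_t\Gamma|+|c\cdot\nabla\Gamma|+|y|^2|\Delta\Gamma|+(1+u^\alpha)\big(|\Gamma|+|y\cdot\nabla\Gamma|\big).$$

Suppose that $|\Gamma|\le\Lambda$. Applying this first to $\Lambda$, which bounds $\iint\Lambda\mathcal D$, and then to $\Gamma$, we find

$$\int_I\Big|\frac d{dt}\int\Gamma H\Big|dt\le\operatorname*{osc}_I\int\Lambda H+C\int_I\int\big(E[\Gamma]+E[\Lambda]\big)H. \tag{25}$$

Assume that the first bound in (24) and $|c|_j\le C_0$ hold on $I_j$. If $j\ge1$, assume also $|e_j-e_{j-1}|\le r_{j-1}^p$. Since $64^p\le8$, this implies

$$\tfrac12|\cdot|_{j-1}\le|\cdot|_j\le9|\cdot|_{j-1}. \tag{26}$$

We claim that

$$\int_{I_0}|O_0'|_0\,dt\le C\tau^\delta,\qquad\int_{I_j}|(O_j-O_{j-1})'|_j\,dt\le C\tau^\delta\quad(j\ge1). \tag{27}$$

Take $\Gamma=\zeta\,(\xi\cdot y)W$, with $\zeta=1-\chi_0$ if $j=0$ and $\zeta=\chi_{j-1}-\chi_j$ otherwise. The vector $\xi$ is either $e_j$, or $r_j^{-p}$ times a unit vector orthogonal to $e_j$. By (15) and (26), $\zeta$ is supported in $\{\varrho_j\ge r_j/C\}$, and for $j\ge1$ also in $\{\varrho_j\le Cr_j\}$. So we may take

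$$\Lambda=C\varrho_j(\varrho_j/r_j)^p(1+\varrho_j)^{-d-2}\,\tilde\zeta(\varrho_j/r_j),$$

with a cutoff $\tilde\zeta$ that vanishes near $0$ and has compact support if $j\ge1$.

On $I_j$ we have $|\xi\cdot c|\le C$ and $u^\alpha\le C/\varrho_j$. Estimates (8) and (16) hold for $\varrho_j$, and by (26) for $\varrho_{j-1}$. The mixed term in $|y|^2\Delta\Gamma$ satisfies $|y|^2|\xi||\nabla\zeta|\le Cr_j^{1-2p}\le C$. Consequently,

$$E[\Gamma]+E[\Lambda]\le C(\varrho_j/r_j)^p(1+\varrho_j)^{-d-1}\mathbf 1_{\{\varrho_j\ge r_j/C\}}.$$

Now $H\le C\varrho_j^{-1-1/\alpha}$. A dyadic shell $\varrho_j\asymp R\le1$ contributes at most $Cr_j^{-p}R^{p+\delta-1}$ to $\int(E[\Gamma]+E[\Lambda])H$, and the region $\varrho_j\ge1$ at most $Cr_j^{-p}$. Since $p+\delta<1$, the total is at most $Cr_j^{\delta-1}$. The last term in (25) is therefore at most $Cr_j^\delta$.

It remains to bound the oscillation in (25). For $j\ge1$ we have directly $\int\Lambda H\le Cr_j^\delta$. For $j=0$ we use $\Lambda|H-g^{1+\alpha}|\le C\psi|u-g|$ and (19), which bound the oscillation by $C\tau^\delta$.

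Finally, $|J_{\rm lin}'|\le C$ by (4), because $c$ and $|y|u^\alpha$ are bounded. Its contribution on $I_0$ is at most $Cr^{1-p}\le C\tau^\delta$. This proves (27), and with it (24) for $j=0$.

*Step 2: induction.* Suppose that (24) holds up to index $j$. The right half of $I_j$ consists of $32$ intervals of length $r_{j+1}$. Let $I_{j+1}$ be one of them for which

$$\int_{I_{j+1}}|O_j'|_j\,dt\le\varepsilon_\tau/32.$$

For small $\tau$, the third bound in (24) gives $|e_{j+1}-e_j|\le r_j^p$ and $|e_{j+1}-e_0|\le\tau^p$.

We check (17) on $[0,t_{j+1}]$ for $e=e_{j+1}$ and $s(t)=t_{j+1}+r_{j+1}-t$. Given $t$, let $i\le j$ be the largest index with $t\in I_i$; if there is none, let $i=0$. Each interval lies in the right half of its predecessor, so $s(t)\ge r_{i+1}/2$. The third bound in (24) at index $i$ applies to both $t$ and $t_{j+1}$. Hence

$$|n(t)-e_{j+1}|\le2C_0\varepsilon_\tau r_i^p\le2C_0\varepsilon_\tau(128\,s(t))^p.$$

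For small $\tau$, independently of $j$, this gives $|c_\perp(t)|\le s(t)^p$.

We can therefore apply (18) from time $0$, so that its constant does not grow with $j$. On $I_{j+1}$ we have $s\le2r_{j+1}$, and thus $\varrho_{e_{j+1},s}\ge\varrho_{j+1}/2$. This proves the first bound in (24) at index $j+1$, together with $|c|_{j+1}\le C_0$.

The second bound follows from (26) and (27):

$$\int_{I_{j+1}}|O_{j+1}'|_{j+1}\,dt\le\tfrac9{32}\varepsilon_\tau+C\tau^\delta\le\varepsilon_\tau.$$

For the third, note that $|y|_{j+1}u^\alpha\le C$ on the support of $\chi_{j+1}$. By (20),

$$|J-O_{j+1}|_{j+1}\le C\int\chi_{j+1}u\le C\tau^\delta.$$

So $|J(t)-J(t_{j+1})|_{j+1}\le2\varepsilon_\tau$ on $I_{j+1}$. The vector $J(t_{j+1})$ points along $e_{j+1}$ and has length at least $|J[g]|/2$. This gives the third bound, with a constant depending only on $J[g]$.

*Step 3: conclusion.* Let $t_\infty$ be the common point of the intervals $I_j$. Put $\Omega_0=\{\varrho_0\le2L_0r\}$, and $\Omega_j=\{\varrho_j\le r_j\}$ for $j\ge1$. Since $\Omega_j\subset\overline B_{r_j}$ for $j\geq1$, every $y\in\Omega_0\setminus\{0\}$ lies in some $\Omega_j\setminus\Omega_{j+1}$. There (24) gives $u(y,t_\infty)\le C_0Kr_{j+1}^{-1/\alpha}$. As $u(t_\infty)$ is a function, the origin carries no mass. By (15),

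$$\int_{\Omega_0}u(t_\infty)\le C_0K\sum_{j\ge0}r_j^{Q-1/\alpha}\le C_0Kr^\delta.\qquad∎$$

## 5 The marginal-based model

To avoid reconstructing a $d$-dimensional density, Franceschi, Pareschi and Zanella let the drift of each coordinate depend only on its marginal. With a constant interaction coefficient and coordinatewise noise, their mean-field system is

$$\partial_tf^j=\lambda\partial_x\big[(x-m_j)f^j(1+\beta(f^j)^\alpha)\big]+\frac{\sigma^2}2\partial_x^2\big((x-m_j)^2f^j\big),\qquad m=m[f^1\otimes\dots\otimes f^d]. \tag{28}$$

We call a solution regular if each $f^j$ has the regularity specified in Section 2 in one dimension.

**Theorem 3.** *Assume (H1), and let $d\ge1$ and $\alpha<1$. For every regular solution of (28) on $[0,T)$ with $T<\infty$, the velocity $m'$ has a finite limit at $T$. If the $j$-th component of this limit is nonzero, then $f^j$ is bounded on $\mathbb R\times[0,T)$. For each $\alpha>1$ this conclusion fails for some solutions with $\mathcal F=|x|^2$.*

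*Proof.* Apply the mass estimate of Lemma 1 to each marginal. It bounds from below the product mass of $[-\vartheta R,\vartheta R]^d$, so $|m|$ and $1/Z$ are bounded as before.

With $G(y)=yw(m+y)$, formula (5) becomes

$$Zc=\sum_j\int\big[-y_jh(u^j)\,\partial_jG+Dy_j^2u^j\,\partial_j^2G\big]\prod_{i\ne j}u^i\,dy.$$

Estimates (9) and (12) use only equation (4). They therefore hold for each marginal, with $d=1$ and $\alpha_c=1$. The first step of Section 3.2 then bounds $c$.

Each measure $u^i(t)\,dy_i$ converges vaguely as $t\uparrow T$, because its integrals against test functions are Lipschitz in time. Each flux $y_jh(u^j)$ converges in $L^1_{\rm loc}$, by (12) and the Hölder estimate. Since $G$ decays rapidly, $c$ converges. The last step of Section 3.2 applies to every marginal whose limiting velocity is nonzero.

For $\mathcal F=|x|^2$ the system decouples into one-dimensional equations of the form (1). The last assertion follows by applying Theorem 2 to one of them. ∎

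## 6 Conclusions and perspectives

Under (H1) and (H2), the superlinear CBO equation with isotropic noise can blow up at a moving consensus point when $\alpha>2/(3d-1)$, and cannot when $\alpha<2/(3d-1)$. This confirms that there is a dimension-dependent threshold, as expected in [10]. It lies below the value $2/d$ of the bosonic models.

The results also give an analytical reason for the marginal-based formulation. The value $\alpha=1/4$ used in the multidimensional tests of [10] is subcritical for (28) in every dimension, whereas it is supercritical for (1) when $d\ge4$.

Several questions are not settled here. We do not treat $\alpha=\alpha_c$, the full-density model with coordinatewise noise, or continuation beyond blow-up. For $d\ge2$, a generic path has nowhere vanishing velocity, which suggests that generic solutions are global when $\alpha<\alpha_c$. Theorem 1 and Corollary 1(b) support this conjecture but do not prove it.
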